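\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bF}{\mathbf{F}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Secret Key--Private Key Capacity Region for Three Terminals}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Three terminals observe the components of a finite-alphabet memoryless source and communicate in public. They seek a secret key (SK) common to all three, together with a private key (PK) that two of them keep from the third. Zhang, Lai, Liang and Wang determined the SK-PK capacity region under weak secrecy by showing, case by case, that an outer bound of Ye and Narayan is tight. This paper gives a shorter proof of the same theorem. One scheme with explicit rates achieves every point of the region, with no case distinction and no time sharing. Its only coding ingredient is Slepian--Wolf binning. The public messages and the two keys together form an optimal compression of the source, and the secrecy and uniformity of both keys follow from one application of the chain rule.
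\end{abstract}

\section{Introduction}

Maurer \cite{Maurer93} and Ahlswede and Csisz\'ar \cite{AC93} showed that two terminals can turn correlated observations into a secret key by public discussion. Csisz\'ar and Narayan \cite{CN04} treated any number of terminals. Their terminals first learn the entire source by Slepian--Wolf coding \cite{SW73}, and then extract a key from the entropy that the discussion has not revealed.

Ye and Narayan \cite{YN05} asked for two keys at once: a secret key (SK) for terminals $\cX$, $\cY$ and $\cZ$, and a private key (PK) for $\cX$ and $\cY$ that is also hidden from $\cZ$. They gave an outer bound on the rate pairs. It is a polygon with three possible shapes, and they proved it tight for one of them. Zhang, Lai, Liang and Wang \cite{ZLLW14} settled the other two. Their proof constructs a scheme for each of two missing corner points, takes the other corner points from \cite{YN05,CN04}, and fills in the polygon by time sharing. The leakage of each scheme is split into several terms, which are bounded through estimates of bin sizes, and uniformity of the keys requires a further lemma. Zhang, Liang, Lai and Shamai \cite{ZLLS17} later used a single strategy for all cases of a different, cellular, model.

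This paper reproves the theorem of \cite{ZLLW14} in the same generality, namely for every finite-alphabet memoryless source under weak secrecy. The proof rests on two observations. First, the outer bound can be rewritten so that it displays the communication rates needed at \emph{each} of its points, and so its shape plays no role. Second, at these rates secrecy is a consequence of decodability. The public messages and the keys determine the source, and their total rate is exactly the source entropy, which leaves no room for bias or leakage. No leakage term has to be estimated for a random codebook, and no earlier result on key generation is used.

The tools are classical. The arrangement of bins is the one used in \cite{ZLLW14} for the third shape, here with variable rates. Letting terminals recover the whole source comes from \cite{CN04}. Proving secrecy by means of a fictitious decoder that is handed the secret goes back to Wyner \cite{Wyner75}. That an optimal source code has a nearly uniform output is a folklore principle; see Han \cite{Han05}. Our contribution is the choice of rates and the pair of fictitious decoders that let this principle handle both keys on the whole region.

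Section~\ref{sec:model} fixes the model and Section~\ref{sec:main} states the theorem. Section~\ref{sec:proof} proves achievability, and Section~\ref{sec:conclusion} concludes. To keep the paper self-contained, the appendices prove the Slepian--Wolf lemma and the outer bound.

\section{System Model}\label{sec:model}

We use the model of \cite{YN05,ZLLW14}. Let $(X,Y,Z)$ have an arbitrary distribution on finite alphabets $\cX,\cY,\cZ$, whose symbols also name the terminals. The terminals observe the respective components of $(X^n,Y^n,Z^n)$, which consists of $n$ i.i.d.\ copies of $(X,Y,Z)$. They then broadcast finitely many messages $\bF=(F_1,F_2,\dots)$ in turn. Each message is a function of its sender's observation and the earlier messages. An eavesdropper sees $\bF$ and nothing else. Logarithms are to base $2$.

We call $U$ \emph{$\epsilon$-recoverable} from $V$ if some function of $V$ differs from $U$ with probability less than $\epsilon$.

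\begin{definition}\label{def:pair}
Random variables $K_S,K_P$ with finite alphabets $\cK_S,\cK_P$ form an $\epsilon$-(SK, PK) pair if the following hold.
\begin{itemize}
\item Both keys are $\epsilon$-recoverable from $(X^n,\bF)$ and from $(Y^n,\bF)$, and $K_S$ is also $\epsilon$-recoverable from $(Z^n,\bF)$.
\item (Secrecy) $I(K_S;\bF)<n\epsilon$ and $I(K_P;\bF,Z^n)<n\epsilon$.
\item (Uniformity) $\log|\cK_S|-H(K_S)\le n\epsilon$ and $\log|\cK_P|-H(K_P)\le n\epsilon$.
\end{itemize}
\end{definition}

As in \cite{YN05,ZLLW14}, leakage is measured per source symbol. All our statements refer to this weak secrecy criterion.

\begin{definition}\label{def:ach}
Nonnegative rates $(R_S,R_P)$ are achievable if, for all $\epsilon,\delta>0$ and all large $n$, some discussion yields an $\epsilon$-(SK, PK) pair with $H(K_S)>n(R_S-\delta)$ and $H(K_P)>n(R_P-\delta)$. The achievable pairs form the SK-PK capacity region.
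\end{definition}

\section{Main Results}\label{sec:main}

\subsection{Preliminaries}

We first recall the outer bound. A proof is included in Appendix~\ref{app:outer}.

\begin{theorem}[Ye and Narayan \cite{YN05}]\label{th:outer}
Every achievable pair $(R_S,R_P)$ satisfies
\begin{align}
R_S&\le I(Z;XY),\label{eq:o1}\\
R_P&\le I(X;Y|Z),\label{eq:o2}\\
R_S+R_P&\le \min\{I(X;YZ),\,I(Y;XZ)\},\label{eq:o3}\\
2R_S+R_P&\le H(X)+H(Y)+H(Z)-H(XYZ).\label{eq:o4}
\end{align}
\end{theorem}

Write $[t]^+=\max\{t,0\}$. Conditions \eqref{eq:o2}--\eqref{eq:o4} together are equivalent to the single inequality
\begin{equation}\label{eq:single}
R_P+[R_S-I(Y;Z)]^+ +[R_S-I(X;Z)]^+\le I(X;Y|Z).
\end{equation}
Indeed, \eqref{eq:single} holds exactly when it holds with each bracket replaced by either $0$ or its argument. Replacing both by $0$ gives \eqref{eq:o2}. Keeping one argument gives the two inequalities in \eqref{eq:o3}, by the chain rule. Keeping both gives \eqref{eq:o4}, because
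\begin{equation}\label{eq:total}
I(X;Z)+I(Y;Z)+I(X;Y|Z)=H(X)+H(Y)+H(Z)-H(XYZ).
\end{equation}

\subsection{Main Theorem}

\begin{theorem}[Zhang, Lai, Liang and Wang \cite{ZLLW14}]\label{th:main}
For every finite-alphabet source $(X,Y,Z)$ in the model of Section~\ref{sec:model}, all nonnegative pairs $(R_S,R_P)$ satisfying \eqref{eq:o1}--\eqref{eq:o4} are achievable. These pairs therefore form the SK-PK capacity region.
\end{theorem}

In the proof, each terminal announces one bin index of its observation. The SK is a second bin index of $Z^n$, and the PK is a second bin index of $X^n$. We apply the Slepian--Wolf lemma to four decoders. Two of them are run by $\cX$ and $\cY$ and give agreement on the keys. The other two exist only in the analysis and give secrecy and uniformity.

\section{Achievability Proof}\label{sec:proof}

\subsection{Technical Proof}

A \emph{random binning with $m$ bits} assigns to each sequence, independently, a uniformly distributed string of $m$ bits. For a rate $r\ge0$, put $m(r)=\lceil nr+2n^{2/3}\rceil$, which is $nr+o(n)$. We use the Slepian--Wolf theorem in the following form.

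\begin{lemma}[\cite{SW73,Cover75}]\label{le:sw}
Let $(U^n,V^n,W^n)$ consist of i.i.d.\ copies of a finite-valued triple $(U,V,W)$, and let
\[
a\ge H(U|VW),\qquad b\ge H(V|UW),\qquad a+b\ge H(UV|W).
\]
Let $p$ and $q$ be random binnings with at least $m(a)$ and $m(b)$ bits, independent of each other and of the source. Then a decoder that knows $p$ and $q$ can recover $(U^n,V^n)$ from $(W^n,p(U^n),q(V^n))$ with an error probability whose average over $p$ and $q$ tends to $0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sw}.
\end{proof}

\underline{Choice of Rates}:
Fix a nonnegative pair satisfying \eqref{eq:o1} and \eqref{eq:single}. Raising $R_P$ only strengthens the claim, so we may assume equality in \eqref{eq:single}. Set
\begin{equation}\label{eq:rates}
\begin{aligned}
R_\cX&=H(X|YZ)+[R_S-I(Y;Z)]^+,\\
R_\cY&=H(Y|XZ)+[R_S-I(X;Z)]^+,\\
R_\cZ&=H(Z)-R_S.
\end{aligned}
\end{equation}
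These rates satisfy
\begin{gather}
R_\cX\ge H(X|YZ),\qquad R_\cY\ge H(Y|XZ),\qquad R_\cZ\ge H(Z|XY),\label{eq:r1}\\
R_\cX+R_\cZ\ge H(XZ|Y),\qquad R_\cY+R_\cZ\ge H(YZ|X),\label{eq:r2}\\
R_\cX+R_\cY+R_P=H(XY|Z),\qquad R_\cZ+R_S=H(Z).\label{eq:r3}
\end{gather}
The last inequality in \eqref{eq:r1} is \eqref{eq:o1}. For \eqref{eq:r2}, use $[t]^+\ge t$ to get $R_\cX+R_\cZ\ge H(X|YZ)+H(Z|Y)$, and likewise for $R_\cY+R_\cZ$. The first equation in \eqref{eq:r3} follows from equality in \eqref{eq:single}, since $H(X|YZ)+H(Y|XZ)+I(X;Y|Z)=H(XY|Z)$.

\medskip
\underline{Codebook, Transmission and Keys}:
Draw five independent random binnings:
\begin{itemize}
\item $g$ and $\psi$ on $\cX^n$, with $m(R_\cX)$ and $m(R_P)$ bits;
\item $l$ on $\cY^n$, with $m(R_\cY)$ bits;
\item $f$ and $\phi$ on $\cZ^n$, with $m(R_\cZ)$ and $m(R_S)$ bits.
\end{itemize}
The public messages and the keys are
\[
\bF=\big(g(X^n),\,l(Y^n),\,f(Z^n)\big),\qquad K_S=\phi(Z^n),\qquad K_P=\psi(X^n).
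\]
Their alphabets $\cF,\cK_S,\cK_P$ are the sets of all bit strings of the corresponding lengths. Adding the two equations in \eqref{eq:r3} gives
\begin{equation}\label{eq:length}
\log|\cF|+\log|\cK_S|+\log|\cK_P|=nH(XYZ)+o(n).
\end{equation}

\underline{Decoding}:
The pair $(g,\psi)$ is itself a random binning with at least $m(R_\cX+R_P)$ bits, and $(f,\phi)$ is one with at least $m(R_\cZ+R_S)$ bits. Apply Lemma~\ref{le:sw} to each row of the following table.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c|c|c}
 & recovers & from & binnings & $(a,b)$ & valid by\\ \hline
D1 & $Y^n,Z^n$ & $X^n,\bF$ & $l;\ f$ & $(R_\cY,R_\cZ)$ & \eqref{eq:r1}, \eqref{eq:r2}\\
D2 & $X^n,Z^n$ & $Y^n,\bF$ & $g;\ f$ & $(R_\cX,R_\cZ)$ & \eqref{eq:r1}, \eqref{eq:r2}\\
D3 & $X^n,Y^n$ & $Z^n,\bF,K_P$ & $(g,\psi);\ l$ & $(R_\cX+R_P,R_\cY)$ & \eqref{eq:r1}, \eqref{eq:r3}\\
D4 & $Z^n$ & $\bF,K_S$ & $(f,\phi)$ & $(R_\cZ+R_S,0)$ & \eqref{eq:r3}
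\end{tabular}
\end{center}
In row D4, $V$ and $W$ are constants, so $q$ plays no role. The sum of the four error probabilities tends to $0$ on average over the codebook. For each $n$, fix a codebook for which this sum is at most its average. From now on only the source is random.

Terminals $\cX$ and $\cY$ run D1 and D2. With probability tending to $1$ they both know $X^n$ and $Z^n$, and hence both keys. Terminal $\cZ$ computes $K_S$ directly. This proves recoverability.

\medskip
\underline{Secrecy and Uniformity}:
By Fano's inequality, D4 and D3 give
\[
H(Z^n|\bF,K_S)=o(n),\qquad H(X^n,Y^n|\bF,Z^n,K_P)=o(n).
\]
Since $\bF$ is a function of the source, the chain rule yields
\begin{align}
nH(XYZ)&=H(\bF)+H(Z^n|\bF)+H(X^n,Y^n|\bF,Z^n)\nonumber\\
&\le\log|\cF|+H(K_S|\bF)+H(K_P|\bF,Z^n)+o(n).\label{eq:chain}
\end{align}
Combining \eqref{eq:chain} with \eqref{eq:length}, we obtain
\[
\big[\log|\cK_S|-H(K_S)\big]+I(K_S;\bF)+\big[\log|\cK_P|-H(K_P)\big]+I(K_P;\bF,Z^n)\le o(n).
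\]
The four terms on the left are nonnegative, so each is $o(n)$. These are the secrecy and uniformity conditions of Definition~\ref{def:pair}. Uniformity also gives $H(K_S)=nR_S+o(n)$ and $H(K_P)=nR_P+o(n)$. Thus $(R_S,R_P)$ is achievable, and with Theorem~\ref{th:outer} this proves Theorem~\ref{th:main}.\qed

\subsection{Intuitive Explanation}

This subsection is not needed for the proof. To keep a key of rate $R_S$ out of its observation, terminal $\cZ$ may speak only at rate $H(Z)-R_S$. This falls short of the rate $H(Z|Y)$ that $\cY$ needs by $[R_S-I(Y;Z)]^+$, and $\cX$ makes up the shortfall. In the same way $\cY$ makes up the shortfall at $\cX$. Every extra bit they send is a bit lost to the PK, which is what \eqref{eq:single} says.

The difficulty identified in \cite{ZLLW14} is that this help must reveal nothing further about $Z^n$. Decoder D3 shows why it does not. Given $Z^n$, the three indices $g(X^n)$, $l(Y^n)$, $\psi(X^n)$ determine $(X^n,Y^n)$. Their conditional entropy is therefore about $nH(XY|Z)$, which is their entire length, and so they are nearly independent of $Z^n$.

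The two corner points of \cite{ZLLW14} correspond to two values of $R_S$ in \eqref{eq:rates}. At $R_S=I(Z;XY)$ the rates are $H(X|Y)$, $H(Y|X)$ and $H(Z|XY)$, as in that paper. At $R_S=I(X;Z)\ge I(Y;Z)$, the rates of $\cX$ and $\cZ$ again agree with that paper, but there $\cY$ is silent. Here $\cY$ speaks at rate $H(Y|XZ)$. This costs no key rate, and it allows one argument to cover all points.

\section{Conclusion}\label{sec:conclusion}

We have rederived the SK-PK capacity region for three terminals, for finite-alphabet memoryless sources under weak secrecy, from the Slepian--Wolf lemma and one entropy count. The count \eqref{eq:chain} uses only the total length of the messages and keys and the existence of decoders D3 and D4. Consequently, any code with the same lengths that meets the four decoding requirements, however it is constructed, produces secret and uniform keys in the sense of Definition~\ref{def:pair}.

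\vspace{8mm}
\appendix
\noindent{\Large\bf Appendix}

\section{Proof of Lemma \ref{le:sw}}\label{app:sw}

This is the random binning argument of Cover \cite{Cover75}. Put $t=n^{2/3}$. Let $T$ be the set of triples of sequences $(u,v,w)$ of positive probability such that
\[
P(u|v,w)\ge2^{-na-t},\qquad P(v|u,w)\ge2^{-nb-t},\qquad P(u,v|w)\ge2^{-n(a+b)-t}.
\]
The variable $-\log P(U^n|V^n,W^n)$ is a sum of $n$ bounded i.i.d.\ terms and has mean at most $na$. By Chebyshev's inequality it exceeds $na+t$ with probability $O(n/t^2)=o(1)$. The other two conditions are handled in the same way, so $\Pr\{(U^n,V^n,W^n)\in T\}\to1$.

Given $w$, the decoder outputs a pair $(u',v')$ that has the observed indices and satisfies $(u',v',w)\in T$, if there is one. Suppose the true triple $(u,v,w)$ lies in $T$. Then an error requires another such pair. Since conditional probabilities sum to at most $1$, the competitors in $T$ are as follows.
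\begin{itemize}
\item At most $2^{na+t}$ have $u'\ne u$ and $v'=v$. Each has the observed indices with probability at most $2^{-na-2t}$.
\item At most $2^{nb+t}$ have $u'=u$ and $v'\ne v$. For each, this probability is at most $2^{-nb-2t}$.
\item At most $2^{n(a+b)+t}$ have $u'\ne u$ and $v'\ne v$. For each, it is at most $2^{-n(a+b)-4t}$.
\end{itemize}
By the union bound, the average error probability is at most $o(1)+3\cdot2^{-t}$.\qed

\section{Proof of Theorem \ref{th:outer}}\label{app:outer}

We use the standard fact that public discussion cannot increase correlation \cite{Maurer93,AC93,CN04}. Let $(R_S,R_P)$ be achievable. Letting $\epsilon$ and $\delta$ tend to $0$ slowly with $n$, we obtain $\epsilon_n$-(SK, PK) pairs with $\epsilon_n\to0$ and
\[
H(K_S|\bF)\ge nR_S-o(n),\qquad H(K_P|\bF,Z^n)\ge nR_P-o(n).
\]
For either key $K$, with alphabet $\cK$, uniformity and Fano's inequality give
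\[
\log|\cK|-n\epsilon_n\le H(X^n,\bF)+H(K|X^n,\bF)\le nH(XYZ)+1+\epsilon_n\log|\cK|.
\]
Thus $\log|\cK|=O(n)$, and a key has conditional entropy $o(n)$ given anything from which it is $\epsilon_n$-recoverable. The general inequality $H(K|C)\le I(A;B|C)+H(K|A,C)+H(K|B,C)$ now shows that
\[
\alpha=I(X^n;Z^n|\bF),\qquad \beta=I(Y^n;Z^n|\bF),\qquad \gamma=I(X^n;Y^n|\bF,Z^n)
\]
satisfy
\begin{equation}\label{eq:lower}
\alpha,\beta\ge nR_S-o(n),\qquad \gamma\ge nR_P-o(n).
\end{equation}

Next, put $\Delta(A_1;\dots;A_k|C)=\sum_iH(A_i|C)-H(A_1,\dots,A_k|C)$, which for $k=2$ is the conditional mutual information. If $M$ is a function of $(A_j,C)$ for some $j$, then adding $M$ to the conditioning does not increase $\Delta$. Indeed, $H(A_j|C)$ and $H(A_1,\dots,A_k|C)$ both drop by exactly $H(M|C)$, and the other terms do not grow. Applying this to the public messages one at a time gives the last inequality in each of the following lines:
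\begin{align*}
\alpha&\le I(Z^n;X^nY^n|\bF)\le nI(Z;XY),\\
\gamma&=I(X^n;Y^n|Z^n,\bF)\le nI(X;Y|Z),\\
\alpha+\gamma&=I(X^n;Y^nZ^n|\bF)\le nI(X;YZ),\\
\beta+\gamma&=I(Y^n;X^nZ^n|\bF)\le nI(Y;XZ),\\
\alpha+\beta+\gamma&=\Delta(X^n;Y^n;Z^n|\bF)\le n\big(H(X)+H(Y)+H(Z)-H(XYZ)\big).
\end{align*}
The equality in the last line is identity \eqref{eq:total} for $(X^n,Y^n,Z^n)$, conditioned on $\bF$. Inserting \eqref{eq:lower}, dividing by $n$ and letting $n\to\infty$ proves \eqref{eq:o1}--\eqref{eq:o4}.\qed

\begin{thebibliography}{99}
\small

\bibitem{Maurer93}
U.~M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, pp.~733--742, 1993.

\bibitem{AC93}
R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography, Part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, pp.~1121--1132, 1993.

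\bibitem{CN04}
I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, pp.~3047--3061, 2004.

\bibitem{SW73}
D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, pp.~471--480, 1973.

\bibitem{YN05}
C.~Ye and P.~Narayan, ``The secret key--private key capacity region for three terminals,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2005. arXiv:cs/0511047.

\bibitem{ZLLW14}
H.~Zhang, L.~Lai, Y.~Liang and H.~Wang, ``The capacity region of the source-type model for secret key and private key generation,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~10, pp.~6389--6398, 2014. arXiv:1404.6471.

\bibitem{ZLLS17}
H.~Zhang, Y.~Liang, L.~Lai and S.~Shamai (Shitz), ``Multi-key generation over a cellular model with a helper,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017. Conference version in \emph{Proc. IEEE Int. Symp. Inf. Theory}, pp.~715--719, 2015.

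\bibitem{Wyner75}
A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, pp.~1355--1387, 1975.

\bibitem{Han05}
T.~S. Han, ``Folklore in source coding: Information-spectrum approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp.~747--753, 2005.

\bibitem{Cover75}
T.~M. Cover, ``A proof of the data compression theorem of Slepian and Wolf for ergodic sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, pp.~226--228, 1975.

\end{thebibliography}

\end{document}
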